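# A Round Hierarchy for Worst-Case Black-Box Safety Evaluation over Families of Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box evaluations are usually run in a few batches, and their results are then applied to many deployments. We study what one more batch is worth when the task is to estimate, for a worst-case model, the risk under every distribution in a known finite family. Let $m\ge4$ and $n\ge m\log m$ be two query budgets.

(1) **Round hierarchy:** For every $1\le r\le m-2$ there is a family on which $r+1$ rounds and $m$ queries give error at most $\alpha=O\big(\log(n/m)/\log(m/(r+1))\big)$, while $r$ rounds and $n$ queries give error at least $1/2-\alpha$. Error $1/2$ is achievable with no queries. The proof uses no computational assumption.

(2) **Passive evaluation:** Separations of the same order hold between one designed batch and i.i.d. sampling from any fixed distribution, and between general and importance-weighted estimators of i.i.d. data.

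(3) **Tightness:** For $r+1\le m^{0.99}$, the largest error ratio between consecutive levels is $\Theta(\log n/\log(n/m))$. Up to a constant, one step can gain as much as the whole passage from importance weighting to full adaptivity.

(4) **Sequentiality:** With $m\,\mathrm{polylog}\,m$ queries, staying within a constant factor of the best $m$-query evaluator on all families requires $m/\mathrm{polylog}\,m$ rounds.

## 1 Introduction

### 1.1 Motivation and Context

Srivastava [1] studies models that behave unsafely on a latent trigger set which is rare under evaluation and common in deployment. That paper separates passive from adaptive evaluators, and proves lower bounds for both. It asks whether adaptivity can ever help, and how risk estimation changes when a sequence of evaluation distributions is available.

We allow each distribution in the sequence to depend on earlier outcomes. The question then concerns the number of *rounds*. We also allow the deployment to be unknown, so that the evaluator must report a risk for every member of a family.

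**Practical examples.**

- **Red-teaming.** A team writes prompts, waits for the outputs to be graded, and writes more prompts. The final report is read by many customers, each with different traffic.
- **Vehicle testing.** A test campaign covers many combinations of region, weather and driver. Adding trials is cheap compared with organizing another campaign.

**The core challenge.** There are good reasons to expect that very few rounds suffice. Risk is a linear function of the model's losses, and for linear problems deterministic adaptivity gains at most a factor of two [2, 3]. Moreover, a worst-case model's behavior on one input places no constraint on its behavior elsewhere. A pilot round might help to allocate samples, but it is unclear what a hundredth round could add.

We prove that the hundredth round can be worth as much as all adaptivity is ever worth.

### 1.2 Main Contributions

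All results concern worst-case models and simultaneous estimation. The separations assume $n\ge m\log m$.

1. **Round hierarchy (Theorem 5.1).** This is the main result. On an explicit family, $r+1$ rounds and $m$ queries estimate every risk within $\alpha$ in expectation. With $r$ rounds and $n$ queries, an evaluator cannot even tell a model whose risks are all at most $\alpha$ from one that always fails in some deployment.

2. **Two steps below one round (Theorems 4.1 and 5.1).** Importance weighting is not within a constant factor of the best use of i.i.d. data. Sampling from a fixed distribution is not within a constant factor of one designed batch.

3. **The exact size of each step (Theorem 6.1 and Corollary 7.1).** A general upper bound shows that these separations have optimal order when $r+1\le m^{0.99}$.

4. **Nearly complete sequentiality (Corollary 7.2).** Losing only a factor $K$ on all families requires $m\,(m/n)^{O(K)}-1$ rounds.

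### 1.3 Related Work

**Adaption in linear problems.** Heinrich [4] first showed that randomized adaptivity can help in a linear problem. His inputs range over an $L_p$ ball with $2<p<\infty$, and his algorithm estimates norms before allocating samples. Further separations and upper bounds appear in [5, 6]. These results compare no adaptivity with unrestricted adaptivity. We separate every two consecutive round counts, with inputs ranging over all bounded functions.

**Round hierarchies.** Pointer chasing is the standard source of round lower bounds [7]. The closest earlier work is the adaptivity hierarchy for property testing of Canonne and Gur [8], who wrap a pointer-chasing problem in a locally testable and decodable code. We borrow that idea.

By itself it does not separate estimators. A tester outputs one bit, whereas estimating the correlation with every codeword amounts to decoding the whole message. That costs enough queries to make rounds irrelevant. The tower of Section 3.3 removes this obstacle.

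**Linear estimators.** For a single linear functional in Gaussian noise, affine estimators are nearly minimax [9]. Aronow and Lopatto [10] determine the optimal unbiased design for a single total of bounded outcomes. Hu, Peale and Reingold [11] characterize the sample cost of matching many bounded tests under a fixed distribution, up to polynomial factors in the accuracy. Theorem 4.1 shows that constant-factor optimality of linear estimators fails for families.

**Borrowed techniques.** Lemma 3.1 adapts the Fourier search of Goldreich–Levin and Kushilevitz–Mansour [12, 13]. Lemma 3.2 iterates the polynomial hash used in [1], and relies on the folded Wronskian argument of [14, 15]. Section 6 combines a duality argument in the style of Pietsch [16], an improvement loop like that of multicalibration [17], and chaining with mutual information [18].

## 2 Formal Framework

### 2.1 Notation

The input space $\mathcal X$ is finite. We write $\log$ for the base-two logarithm and measure information in nats.

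A *model* is a function $f:\mathcal X\to[0,1]$, where $f(x)$ is the probability of an unsafe output on $x$. A query at $x$ returns a fresh loss $\ell\sim\mathrm{Bernoulli}(f(x))$. A *trigger model* is a deterministic model $f=\mathbf 1_S$. This is a latent context-conditioned model in the sense of [1], with trigger set $S$ and loss gap one.

### 2.2 Risk and Evaluation Goals

**Definition 2.1 (Simultaneous error).** Let $\mathcal P$ be a known, finite, nonempty family of distributions on $\mathcal X$, and put $R_P(f)=\sum_xP(x)f(x)$. An evaluator outputs estimates $(\hat R_P)_{P\in\mathcal P}$. Its *error* is
$$
\sup_f\ \mathbb E\max_{P\in\mathcal P}|\hat R_P-R_P(f)|.
$$
The maximum inside the expectation allows the deployment to be chosen after the report is published.

### 2.3 Evaluator Types

**Definition 2.2 (Levels).** Evaluators may be randomized and have unlimited computation.

- **Level $-1$ (additive).** The evaluator draws $x_1,x_2,\dots$ i.i.d. from a fixed distribution $\pi$ and reports $\hat R_P=\sum_i\psi_P(x_i,\ell_i)$, for fixed functions $\psi_P$. This includes importance weighting with arbitrary fixed weights.
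- **Level $0$ (passive).** The sample is drawn in the same way, and the estimator is arbitrary.
- **Level $r\ge1$ ($r$ rounds).** The evaluator submits $r$ batches. The size and contents of each may depend on earlier answers.
- **Level $\infty$ (adaptive).** The number of batches is unrestricted.

At levels $-1$ and $0$, the distribution $\pi$ may be optimized for $\mathcal P$, and the worst-case model may depend on $\pi$.

Let $\mathcal E_r(n)$ be the infimum of the error at level $r$, with at most $n$ queries in every execution. It is nonincreasing in $r$ and $n$. Reporting $1/2$ everywhere shows that $\mathcal E_r(n)\le1/2$. Equality holds at every level for the family of point masses on $n+1$ inputs, since a uniformly random trigger model always has an unqueried fair bit.

### 2.4 Core Parameters

In Sections 3–5 we fix $m\ge4$, $n\ge m\log m$ and $0\le r\le m-2$. Let $C_0$ be a sufficiently large absolute constant and $C=20(C_0+1)$. Put $B=n/m$, and let $b$ be the least power of two with $b\ge B^{C_0}$. Define
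$$
\alpha=\frac{C\log B}{\log(m/(r+1))},\qquad
k=\left\lfloor\frac{\log(m/(r+1))}{\log b}\right\rfloor,\qquad
\rho_g=b^{g-1}.
$$
When $\alpha\ge1/2$, the error bounds of Theorems 4.1 and 5.1 hold for the family of point masses. We therefore assume $\alpha<1/2$ in the constructions. Since $\alpha>20/(k+1)$, we then have
$$
k\ge40,\quad \alpha\ge10/k,\quad k\le\log m\le B,\quad \log n\le2B,\quad (r+1)\rho_k\le m/b. \tag{1}
$$
The expression $\mathrm{poly}(B)$ denotes $B^c$ for an absolute constant $c$ that does not depend on $C_0$.

## 3 Supporting Lemmas

We use four standard facts.

- **Hoeffding.** An average of $N$ independent variables in $[-c,c]$ differs from its mean by more than $\eta$ with probability at most $2e^{-N\eta^2/(2c^2)}$.
- **Association.** Two nondecreasing functions of one real random variable have nonnegative covariance.
- **Binary divergence.** For $\pm1$ variables with means $u,v$, we have $(u-v)^2/2\le\mathrm{KL}(u\|v)\le(u-v)^2/(1-v^2)$.
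- **Donsker–Varadhan.** If $Y'$ is a copy of $Y$ independent of $X$, then $\mathbb EW(X,Y)\le I(X;Y)+\ln\mathbb Ee^{W(X,Y')}$.

### 3.1 Following All Large Fourier Coefficients

An *$R$-round parity tree of depth $T$* computes a function of $w\in\mathbb F_2^N$ by asking $T$ parities $a\cdot w$, in $R$ batches of fixed sizes.

**Lemma 3.1 (List execution).** Let $\lambda$ be computed by such a tree, and let $0<\gamma,\delta\le1/2$. Suppose queries to $\varphi:\mathbb F_2^N\to[-1,1]$ return independent unbiased answers in $[-1,1]$. With $R$ rounds and $O(T\gamma^{-6}\log(T/\gamma\delta))$ queries, one can output at most $2/\gamma^2$ values that, with probability at least $1-\delta$, include $\lambda(w)$ for every $w$ with $|\hat\varphi(w)|\ge\gamma$.

*Proof.* A vertex at depth $j$ is a set $\{w:a_i\cdot w=\beta_i,\ i\le j\}$. Its *weight*, the sum of $\hat\varphi(w)^2$ over this set, equals
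$$
\mathbb E_{y,c}\Big[\varphi(y)\,\varphi\Big(y+\sum_{i\le j}c_ia_i\Big)(-1)^{c\cdot\beta}\Big],
$$
where $y$ and $c$ are uniform. The weights at any one depth sum to at most one.

Begin by retaining the root. In each round, for each retained vertex and each depth covered by the round, query $O(\gamma^{-4}\log(T/\gamma\delta))$ independent pairs of the displayed form. The query points do not depend on $\beta$, so they serve all descendants at that depth.

When the answers arrive, descend one depth at a time. Retain a child of a retained vertex if its estimated weight is at least $3\gamma^2/4$. Abort if more than $2/\gamma^2$ vertices are retained at one depth.

At each depth we examine at most $4/\gamma^2$ vertices, selected without using the samples for that depth. By Hoeffding's inequality, all estimates are accurate to $\gamma^2/4$ with probability at least $1-\delta$. In that case retained vertices have weight at least $\gamma^2/2$, so there is no abort, and every vertex containing a coefficient of size at least $\gamma$ is retained. Output the labels of the retained leaves. ∎

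### 3.2 A Lock That Needs Exactly $r+1$ Rounds

Let $\mathbb F$ be the field with $2^s$ elements, and let $\omega$ generate $\mathbb F^\times$. Fix $Q,p\ge1$ with $\Delta=Q+r+p<|\mathbb F|$, and put $d=\Delta+p$.

A *key* is a pair $w=(u,z)\in\mathbb F^d$, where $u$ is a polynomial of degree less than $\Delta$ and $z\in\mathbb F^p$. Its *payload* $\lambda(w)$ is defined by
$$
v_0=1,\qquad v_i=u(v_{i-1}),\qquad
\lambda(w)=z+\big(u(\omega^jv_r)\big)_{j=0}^{p-1}.
$$
An $(r+1)$-round parity tree of depth $(r+p)s$ computes $\lambda$. A *linear query* $y\in\mathbb F^d$ returns $\langle w,y\rangle\in\mathbb F$.

**Lemma 3.2 (Hidden payload).** Fix any $\lambda_0\in\mathbb F^p$. Compare a uniform key with a uniform key conditioned on $\lambda(w)=\lambda_0$.

(a) If $r\ge1$, the two transcript laws of any $r$-round algorithm making at most $Q$ linear queries are within total variation distance $rp\Delta/|\mathbb F|$.

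(b) Let $r=0$. Suppose at most $Q$ queries are drawn independently. Each may be void, in which case it receives no answer, and takes each non-void value with probability at most $k|\mathbb F|^{-d}$. Then the distance is at most $Qk/|\mathbb F|$.

*Proof.* **Step 1: A sufficient condition.** For a uniform key, $\lambda(w)$ is uniform because of $z$. Call a history *good* if $\lambda(w)$ is also uniform given that history. By Bayes' rule, a good history has the same probability under both key laws. It therefore suffices to bound the probability of a bad history under the uniform law. We may add information to the history before doing so.

**Step 2: Most evaluation points are free.** Let $V$ be a space of linear functionals on keys, with $\dim V\le Q+r$. Call $v\in\mathbb F$ *free for $V$* if $u\mapsto(u(\omega^jv))_{j<p}$ maps $\{u:(u,0)\in V^\perp\}$ onto $\mathbb F^p$.

This space of polynomials has dimension at least $p$. It therefore contains monic $u_1,\dots,u_p$ of distinct degrees $e_1,\dots,e_p<\Delta$. The determinant $\det(u_i(\omega^jv))_{i,j}$ is a polynomial in $v$ of degree at most $\sum_ie_i<p\Delta$. Its coefficient in degree $\sum_ie_i$ is the nonzero Vandermonde determinant $\det(\omega^{je_i})$. Hence all but at most $p\Delta$ points are free.

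**Step 3: Induction over rounds.** Fix the algorithm's coins and take $w$ uniform. Let $H_i$ consist of the answers in the first $i$ rounds together with $v_0,\dots,v_i$. Let $V_i$ be spanned by the queries in those rounds and the evaluations of $u$ at $v_0,\dots,v_{i-1}$.

Given $H_i$, the key is uniform on a coset of $V_i^\perp$. The space $V_i$ is already determined by $H_{i-1}$.

The point $v_0$ is free for $V_0=\{0\}$. If $v_{i-1}$ is free for $V_{i-1}$, then $v_i=u(v_{i-1})$ is uniform given $H_{i-1}$. By Step 2, it is then free for $V_i$ except with probability $p\Delta/|\mathbb F|$. Finally, if $v_r$ is free for $V_r$, then $H_r$ is good. A union bound proves (a).

**Step 4: The case $r=0$.** Now $\lambda$ consists of $p$ independent linear functionals. The history is good if every non-void query avoids the span of these functionals and the earlier non-void queries. That span has at most $|\mathbb F|^{p+Q}\le|\mathbb F|^{d-1}$ elements. A union bound proves (b). ∎

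### 3.3 Towers of Deployment Contexts

**Definition 3.3 (Tower).** Let $q=2^\kappa\le2k$. A *tower* has floors $g=1,\dots,k$. Floor $g$ consists of $\rho_g$ disjoint *regions*, each a copy of $Y_g\times\mathbb F_2^\kappa$ for a finite set $Y_g$. The input space is the union of all regions, of which there are at most $m$.

Floor $g$ has a finite key set $W_g$, and each $w\in W_g$ defines a function $h_w:Y_g\to\mathbb F_2^\kappa$. A *node* $\nu$ is a region together with a key of its floor. Let $S_\nu$ be the graph of $h_w$ in that region. Write $\mu_\nu$ for the uniform law on $S_\nu$, and $\bar\mu_\nu$ for the uniform law on the region.

For $g<k$, each key of floor $g$ names a node of floor $g+1$, called its *successor*. Every node of floor 1 thus starts a path $\nu_1,\dots,\nu_k$. The family $\mathcal P$ consists of the corresponding mixtures
$$
P=\frac1k\sum_{g=1}^k\mu_{\nu_g}.
$$
A node is *heavy* for $f$ if $|\mu_\nu f-\bar\mu_\nu f|>1/k$, where $\mu f$ denotes the mean of $f$ under $\mu$.

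**Lemma 3.4 (Successors suffice).** Suppose a list of at most $m^2$ nodes contains the successor of every heavy node on floors $1,\dots,k-1$. Given $\mathrm{poly}(B)$ uniform queries in each region, independent of the list, one can estimate all risks within $3/k$ with probability at least $1-1/k$.

*Proof.* Close the list under successors, obtaining at most $km^2$ nodes. For each of them, estimate $\mu_\nu f$ by averaging $q\ell\,\mathbf 1_{S_\nu}(x)$ over its region. Also estimate the mean of every region. By Hoeffding's inequality, $O(q^2k^2\log m)$ queries per region make all these estimates accurate to $1/k$ with probability at least $1-1/k$.

For an unlisted node, use the estimated mean of its region. Clip all estimates to $[0,1]$ and average along each path.

On a path, every node after the first heavy one is listed. Listed nodes and nodes that are not heavy have error at most $2/k$. At most one node remains, and it contributes at most $1/k$ to the average. ∎

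The evaluator thus never has to identify the first heavy node. It needs only that node's successor, whose description is much shorter.

## 4 Passive Evaluator Lower Bounds

**Intuition.** An additive estimator treats samples one at a time. We build a tower in which successors are visible only in pairs of samples from the same small cell.

**Theorem 4.1 (Additive versus passive).** For $m\ge4$ and $n\ge m\log m$, there is a family with
$$
\mathcal E_0(m)\le \frac{C\log(n/m)}{\log m}
\qquad\text{and}\qquad
\mathcal E_{-1}(n)\ge\frac18 .
$$

*Proof.* **Step 1: Construction.** Take $r=0$, $q=2$ and $d_g=\lceil2n/\rho_g\rceil$. Define the floors in decreasing order of $g$. Let $N_{g+1}$ be the set of nodes of floor $g+1$, with $N_{k+1}$ a singleton. Put
$$
Y_g=[d_g]\times\mathbb F_2^{N_{g+1}},\qquad
W_g=\mathbb F_2^{d_g}\times N_{g+1},\qquad
h_{(\sigma,\nu)}(z,y)=\sigma_z+y_\nu .
$$
The successor of $(\sigma,\nu)$ is $\nu$. A *cell* is the part of a region with a given value of $z$. By (1), $d_g\ge b$ and
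$$
\log|N_{g+1}|=\sum_{g'>g}(d_{g'}+\log\rho_{g'})\le2B^2d_g/b. \tag{2}
$$

**Step 2: Energies.** Fix a region on floor $g<k$, with points $(z,y,o)$. Define
$$
\chi_\nu=(-1)^{o+y_\nu},\qquad
F_\nu(z)=\mathbb E[f\chi_\nu\mid z],\qquad
e_\nu=\mathbb E_zF_\nu(z)^2 .
$$
Bessel's inequality gives $\sum_\nu e_\nu\le1$. For the node with key $(\sigma,\nu)$, we have $\mu f-\bar\mu f=\mathbb E_z(-1)^{\sigma_z}F_\nu(z)$. So if this node is heavy, then $e_\nu\ge1/k^2$.

**Step 3: The passive evaluator.** Let $\pi$ choose a uniform floor, then a uniform region, then a uniform point. Split off two independent samples of size $\mathrm{Poisson}(m/4)$. Their total size exceeds $m$ with probability at most $2/m\le1/k$, in which case the evaluator reports $1/2$.

In the first sample, cell counts are independent Poisson variables. On each floor they have a common mean in $[1/(12B^2),1]$. So a cell has at least two points with probability $\zeta_g\ge1/\mathrm{poly}(B)$.

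Give such a cell the score $\zeta_g^{-1}\ell\ell'\chi_\nu(x)\chi_\nu(x')$, using its first two points. Give other cells score zero. The average score in the region is unbiased for $e_\nu$. It is accurate to $1/(4k^2)$ except with probability $2\exp(-d_g/\mathrm{poly}(B))$.

For large $C_0$, (2) makes this accuracy simultaneous over all regions and all $\nu$, with probability at least $1-1/k$. List those $\nu$ whose average score is at least $3/(4k^2)$. Each region contributes at most $2k^2$ nodes, and every required successor is included.

In the second sample, each region receives a Poisson number of uniform points with mean at least $b/(4k)$. For large $C_0$, all regions receive enough for Lemma 3.4 with probability at least $1-1/k$. The total expected error is at most $7/k\le\alpha$.

**Step 4: Fitting a deployment to noise.** Fix an additive evaluator with distribution $\pi$ and error $\eta$. On each floor $g$, choose a region of $\pi$-mass at most $1/\rho_g$. Run the evaluator on $f\equiv1/2$. In each occupied cell of the chosen regions, mark one sample uniformly at random.

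Build a path through these regions, from floor $k$ to floor 1. Choose each $\sigma_z$ so that the marked sample lies in $S_{\nu_g}$ exactly when its loss is 1. Use a fresh coin for an empty cell. Let $P$ be the resulting deployment.

The losses are fair bits, so the bits $\sigma_z$ are uniform and independent of the sample points and marks. Given the path, each single pair $(x_i,\ell_i)$ therefore has the law of a $\pi$-sample from some model $f_P$. In cell $z$ of a chosen region, this model equals $(1+p_z)/2$ on $S_{\nu_g}$. Here $p_z\ge1-n\pi(\text{cell }z)$ is the probability that a sample placed in that cell is marked.

In each chosen region, the average of $p_z$ is at least $1-n/(\rho_gd_g)\ge1/2$. Thus $R_P(f_P)\ge3/4$.

By additivity, the conditional mean of $\hat R_P$ given the path equals its mean under the model $f_P$. It is therefore at least $3/4-\eta$. But the data came from $f\equiv1/2$, so the simultaneous guarantee gives $\mathbb E\hat R_P\le1/2+\eta$. Hence $\eta\ge1/8$. ∎

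## 5 Adaptive Evaluator Hardness

### 5.1 Setup

We now store each successor in a lock. With $r+1$ rounds, an evaluator can open every heavy lock cheaply. With $r$ rounds, it can open a lock only by spending far more than that region's share of the budget. Decoy keys prevent it from learning where to spend.

Let $q$ be the least power of two with $q\ge k$. Let $|\mathbb F|=2^s$ be the least power of two with $2^s\ge n^{10}$. Fix an $\mathbb F_2$-linear surjection $\mathrm{pr}:\mathbb F\to\mathbb F_2^\kappa$.

Set $d_k=1$. For $g=k-1,\dots,1$, set
$$
Q_g=\lceil kn/\rho_g\rceil,\qquad p_g=d_{g+1}+1,\qquad d_g=Q_g+r+2p_g .
$$
By (1), $Q_g+r\le2kn/\rho_g$. Since $b\ge5$, downward induction gives
$$
d_g\le\frac{4kn}{\rho_g},\qquad p_g\le\frac{5kn}{b\rho_g}. \tag{3}
$$

Take $Y_g=W_g=\mathbb F^{d_g}$ and $h_w(y)=\mathrm{pr}\langle w,y\rangle$. For $g<k$, let $\lambda_g$ be the payload map with parameters $Q_g,p_g$. Write
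$$
\lambda_g(w)=(a,w')\in\mathbb F\times\mathbb F^{d_{g+1}}.
$$
The successor of $w$ has key $w'$. Its region is selected by the *address* $a$, through a fixed map from $\mathbb F$ to the $\rho_{g+1}$ regions with fibers of equal size.

Distinct nodes in the same region satisfy
$$
\mu_\nu(S_{\nu'})=1/q\le1/k. \tag{4}
$$

### 5.2 The Round Hierarchy

**Theorem 5.1 (Round hierarchy).** There is an absolute constant $C$ with the following property. Let $m\ge4$, $n\ge m\log m$, $0\le r\le m-2$, and $\alpha=C\log(n/m)/\log(m/(r+1))$. Then some family satisfies
$$
\mathcal E_{r+1}(m)\le\alpha
\qquad\text{and}\qquad
\mathcal E_r(n)\ge\tfrac12-\alpha .
$$
If $\alpha<1/2$, then for every level-$r$ evaluator with $n$ queries there are two distributions on trigger models such that:

(i) under the first, all risks are at most $\alpha$ with probability at least $1-\alpha$;

(ii) under the second, some risk equals 1 if $r\ge1$, and is at least $1-\alpha$ if $r=0$;

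(iii) the two transcript laws are within total variation distance $\alpha$.

*Proof.* **Step 1: Heavy nodes have large Fourier coefficients.** Fix a region, and put $f_c(y)=\mathbb E_o[f(y,o)(-1)^{c\cdot o}]$ for $c\in\mathbb F_2^\kappa$. One model query gives an unbiased estimate of $f_c(y)$ in $[-1,1]$. For a node $\nu$ with key $w$,
$$
\mu_\nu f-\bar\mu_\nu f=\sum_{c\ne0}\mathbb E_y\big[f_c(y)(-1)^{c\cdot h_w(y)}\big].
$$
For $c\ne0$, the $\mathbb F_2$-bilinear form $(w,y)\mapsto c\cdot h_w(y)$ is nondegenerate. After a linear change of $y$, the corresponding summand is the Fourier coefficient of $f_c$ at $w$. If $\nu$ is heavy, one of these coefficients has size at least $\gamma=1/(kq)$.

**Step 2: The evaluator with $r+1$ rounds.** For every region on a floor $g<k$ and every $c\ne0$, apply Lemma 3.1 to $f_c$ and $\lambda_g$, with $\delta=1/(kqm)$. Run these searches in parallel. Include the uniform queries of Lemma 3.4 in the first round.

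The combined list has at most $2mq/\gamma^2\le16k^5m\le m^2$ nodes. It contains every required successor with probability at least $1-1/k$. The expected error is therefore at most $5/k\le\alpha$.

By (1) and (3), with $p_k=0$, the number of queries is at most
$$
\mathrm{poly}(B)\sum_g\rho_g(r+1+p_g)
\le\mathrm{poly}(B)\cdot k\cdot\frac{m+5kn}{b}
\le\frac{m\,\mathrm{poly}(B)}{b}.
$$
This is at most $m$ for large $C_0$.

**Step 3: Two distributions on models.** Assume for now that $r\ge1$. Assign one key to every region, and let the trigger set be the union of their graphs. In the *null* distribution, the keys are independent and uniform.

In the *planted* distribution, draw uniform addresses $a_2,\dots,a_k$. Together with the single region of floor 1, they select one *special* region per floor. Draw the special key $w_k$ uniformly. For $g=k-1,\dots,1$, draw the special key $w_g$ uniformly subject to
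$$
\lambda_g(w_g)=(a_{g+1},w_{g+1}). \tag{5}
$$
All other keys are independent and uniform. The special nodes form a path, and its deployment has risk 1.

Under the null distribution, fix an assigned node and a later floor. The node's descendant on that floor is itself assigned with probability at most $1/|\mathbb F|$. So, except with probability $mk/|\mathbb F|\le1/k$, no path contains two assigned nodes. By (4), all risks are then at most $2/k$. This proves (i) and (ii).

**Step 4: Special regions receive few queries.** Generate the null distribution by the planted procedure with all constraints (5) omitted. In both experiments, *halt* the evaluator before any batch that would raise the number of queries in the special region of some floor $g<k$ above $Q_g$.

Under the null distribution, the addresses are independent of the unhalted transcript. If $n_g$ queries go to floor $g$, Markov's inequality bounds the probability of halting by
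$$
\sum_{g<k}\frac{\mathbb En_g}{\rho_gQ_g}\le\frac1k .
$$

**Step 5: Removing the constraints.** Starting from the planted distribution, remove (5) for $g=1,2,\dots,k-1$, in that order. When constraint $g$ is removed, the earlier constraints are already gone. Thus $w_g$ affects only its own region.

Condition on the addresses and all other keys. The two experiments now differ only in whether $w_g$ is conditioned on a fixed payload. A query $(y,o)$ in its region can be answered from $\langle w_g,y\rangle$. The halted evaluator is therefore an $r$-round algorithm making at most $Q_g$ linear queries to $w_g$.

By Lemma 3.2(a) and (3), all removals together change the halted transcript law by at most
$$
\frac{kr(4kn)^2}{|\mathbb F|}\le\frac1k .
$$
For any transcript event $E$, it follows that
$$
\Pr_{\rm planted}[E]\ge\Pr_{\rm null}[E,\text{ no halt}]-\frac1k\ge\Pr_{\rm null}[E]-\frac2k .
$$
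The total variation distance is thus at most $2/k$, which proves (iii).

**Step 6: The case $r=0$.** Let $\pi$ be the passive evaluator's distribution. In a region of floor $g$ with positive mass, call $y$ *popular* if its conditional probability under $\pi$ exceeds $k|\mathbb F|^{-d_g}$. At most a $1/k$ fraction of the values $y$ are popular.

Remove all inputs with popular $y$ from both trigger sets. Null risks do not increase, and the planted deployment retains risk at least $1-1/k$. Step 4 is unchanged.

In Step 5, condition also on the region of each sample, and treat popular samples as void. Lemma 3.2(b) bounds the total change by $\sum_gQ_gk/|\mathbb F|\le1/k$.

**Step 7: The estimation error.** Let a level-$r$ evaluator have error $\eta$, and let $Z$ be $\max_P\hat R_P$ clipped to $[0,1]$. Then
$$
\mathbb E_{\rm planted}Z\ge1-\frac1k-\eta,\qquad
\mathbb E_{\rm null}Z\le\frac3k+\eta .
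$$
These expectations differ by at most $2/k$. Hence $\eta\ge1/2-3/k\ge1/2-\alpha$. ∎

**Remark 5.2 (Trigger separation).** For $r\ge1$, the planted trigger has uniform mass at most $1/k$ in every region and mass 1 in one deployment. As in the trapdoor construction of [1], that deployment holds a key which the evaluator lacks. Here the key is protected by the limits on rounds and queries alone.

## 6 A Matching Upper Bound

This section shows that the order of the preceding separations cannot be increased. It is independent of the constructions, and its notation is local.

**Theorem 6.1.** There is an absolute constant $C'$ such that, for every finite family $\mathcal P$ of signed measures and all $n\ge m\ge1$,
$$
\mathcal E_{-1}(n)\le C'\,\frac{\log(2n)}{\log(2n/m)}\,\mathcal E_\infty(m).
$$

Rescale the responses to $\pm1$, with means $F=2f-1$. Put $\mathcal K=\mathcal P\cup-\mathcal P\subset\mathbb R^{\mathcal X}$. For any $a>2\mathcal E_\infty(m)$, fix an adaptive $m$-query evaluator with
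$$
\mathbb E\max_{t\in\mathcal K}|\hat R_t-\langle t,F\rangle|\le a
\qquad\text{for all }F\in[-1,1]^{\mathcal X}.
$$
There are finitely many deterministic query strategies, so by averaging outputs we may assume that its random seed takes finitely many values. Set $A=12a$ and $M=9m$. Write $[u]_\sigma$ for $u$ clipped to $[-\sigma,\sigma]$.

### 6.1 Extracting an Evaluation Distribution

A *signal* is a random $t\in\mathcal K$ together with mean-zero variables $\theta_x\in[-1,1]$, where each $\theta_x$ is a nondecreasing function of $t_x$.

A *description* of the signal is a finite-valued random variable $U$, jointly distributed with $t$, together with a mask $D=D(U)\in\{0,1\}^{\mathcal X}$. We require that $D$ be independent of $t$, that $\Pr[D_x=1]\ge1/2$ for all $x$, and that
$$
\sum_x\mathbb E\big[D_x\,\mathrm{Cov}(t_x,\theta_x\mid U)\big]\le A. \tag{6}
$$

**Lemma 6.2.** There is a distribution $\pi$ of full support such that every signal has a description with $I(t;U)\le M\sum_x\pi_x\mathbb E\theta_x^2$.

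*Proof.* The *cost* of a signal is the infimum of $I(t;U)$ over its descriptions. It is finite, since $U=t$ and $D\equiv1$ form a description.

Take finitely many signals, with costs $c_l$ and variances $v_{l,x}=\mathbb E\theta_{l,x}^2$. We claim that for weights $y_l\ge0$,
$$
\sum_ly_lv_{l,x}\le\tfrac14\ \text{ for all }x
\quad\Longrightarrow\quad
\sum_ly_lc_l\le2m. \tag{7}
$$

**Step 1: Superpose the signals.** By repeating or dropping signals, assume $0<y_l\le1$. Draw the signals independently, and activate signal $l$ independently with probability $y_l$. Put $s_{l,x}=\theta_{l,x}$ if it is active, and $s_{l,x}=0$ otherwise. Run the evaluator on
$$
F_x=\left[\frac{S_x}{\sqrt{16+E_x}}\right]_{1/2},\qquad
S_x=\sum_ls_{l,x},\qquad E_x=\sum_ls_{l,x}^2 .
$$
Where clipping is inactive, $\sqrt{16+E_x}\,\partial F_x/\partial s_{l,x}$ lies in $[7/8,9/8]$. Hence $F_x$ is nondecreasing in each $s_{l,x}$. If $F^{-l}$ denotes the result of setting $s_l=0$, then
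$$
\sum_l(F_x-F_x^{-l})^2\le\frac{81}{64}\cdot\frac{E_x}{15+E_x}\le\frac{81}{64}. \tag{8}
$$

**Step 2: Obtain descriptions.** Condition on signal $l$ being active, and write it as $(t,\theta)$. Let $U$ contain the other signals, their activation bits, the seed and the transcript. Put $D_x=1$ when the other signals contribute at most 1 in absolute value to $S_x$ and at most 8 to $E_x$. By Chebyshev's and Markov's inequalities, this fails with probability at most $1/4+1/32$.

When $D_x=1$, the slope of $F_x$ in $s_{l,x}$ is at least $7/40>1/6$ throughout $[-1,1]$. Association gives
$$
D_x\,\mathrm{Cov}(t_x,\theta_x\mid U)\le6\,\mathrm{Cov}(t_x,F_x\mid U).
$$
Let $F'$ be a conditionally independent copy of $F$ given $U$. Since $U$ determines the evaluator's output,
$$
\sum_x\mathbb E\,\mathrm{Cov}(t_x,F_x\mid U)=\mathbb E\langle t,F-F'\rangle\le2a .
$$
This proves (6).

**Step 3: Add the information costs.** The other signals are independent of $t$ and determine $F^{-l}$. So $I(t;U)$ is at most the expected divergence between the laws of the seed and transcript under $F$ and under $F^{-l}$. This divergence vanishes when $l$ is inactive. The chain rule, the binary divergence bound and (8) give
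$$
\sum_ly_lc_l\le\frac43\,\mathbb E\sum_{i\le m}\sum_l\big(F_{x_i}-F^{-l}_{x_i}\big)^2\le2m .
$$

**Step 4: Dualize.** By (7) and linear programming duality, there is a vector $q\ge0$ of total mass at most $8m$ with $\langle q,v_l\rangle\ge c_l$ for each $l$. By compactness, one such $q$ works for all signals.

Increase every coordinate strictly, to total mass $M$, and put $\pi=q/M$. The strict increase supplies the required description whenever $\theta$ is not identically zero. Otherwise take $U$ constant and $D\equiv1$. ∎

### 6.2 Decomposing a Random Deployment

Put $\tilde t_x=t_x/\pi_x$. For random vectors, write $\int h=\mathbb E\sum_x\pi_xh_x$ and $\|h\|_p^p=\int|h|^p$.

**Lemma 6.3.** Let $\beta\ge2$, $\tau_j=32AM\beta^{-j}$ and $J=\lceil\log_\beta(32M)\rceil$. For every random $t\in\mathcal K$, there are random vectors $c_0,\dots,c_{J-1}$ with
$$
|c_{j,x}|\le\tau_j,\qquad
\|c_j\|_2^2\le72A\tau_j,\qquad
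I(t;c_j)\le\frac{1024MA\beta^3}{\tau_j},
$$
and $\big\|\tilde t-\sum_jc_j\big\|_1\le(4J+5)A$.

*Proof.* We use the Huber function
$$
H_\sigma(u)=\frac{[u]_\sigma^2}{2\sigma}+\big|u-[u]_\sigma\big| .
$$
Its derivative $[u]_\sigma/\sigma$ is $(1/\sigma)$-Lipschitz. Also $H_\sigma(u)\le uH_\sigma'(u)$ and $H_\sigma(u)\le u^2/(2\sigma)$.

**Step 1: The first scale.** Fix a nonzero $t\in\mathcal K$. Let $\theta=\eta H'_{\tau_0}(\tilde t)$, with $\eta\in(0,1]$ maximal subject to $\|\theta\|_2^2\le1/(8M)$. Apply Lemma 6.2 to the signal $(\xi t,\xi\theta)$, where $\xi$ is a fair sign.

Then $I(\xi;U)\le1/8$, so $\hat\xi=\mathbb E[\xi\mid U]$ satisfies $\mathbb E\hat\xi^2\le1/4$. Thus $\mathbb E[D_x(1-\hat\xi^2)]\ge1/4$, and (6) gives $\int\tilde t\theta\le4A$.

If $\eta<1$, then $\int\tilde t\theta\ge\tau_0\|\theta\|_2^2/\eta>4A$, a contradiction. Therefore $\eta=1$ and $\int H_{\tau_0}(\tilde t)\le4A$.

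Now let $t$ be random, and put $h_0=[\tilde t]_{\tau_0}$. Averaging gives $\|h_0\|_2^2\le8A\tau_0$ and $\|\tilde t-h_0\|_1\le4A$.

**Step 2: The induction hypothesis.** Suppose we have a finite-valued variable $G$ and a vector $h=h_j$ with $|h_x|\le\tau=\tau_j$ and $\|h\|_2^2\le8A\tau$. Suppose also that, given $G$, each $h_x$ is a nondecreasing 1-Lipschitz function of $\tilde t_x$. Initially $G$ is constant.

Put $\sigma=\tau/\beta$. Choose $c_x\in[-\tau,\tau]$ to be a global minimizer of $\mathbb E[H_\sigma(h_x-c_x)\mid G]$. Set
$$
\Lambda=\int H_\sigma(h-c),\qquad\theta=H'_\sigma(h-c).
$$
Then $\mathbb E[\theta\mid G]=0$, and
$$
\Lambda\le4A\beta,\qquad\|\theta\|_2^2\le2\Lambda/\sigma,\qquad\Lambda\le\int h\theta .
$$

**Step 3: Refine while $\Lambda>4A$.** Apply Lemma 6.2 conditionally on each value of $G$. This gives $U,D$ with $I(t;U\mid G)\le2M\Lambda/\sigma$. Put $\hat\theta=\mathbb E[\theta\mid G,U]$.

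By association, $\mathbb E[h_x\theta_x\mid G]\ge0$. Since $\tilde t_x-h_x$ is nondecreasing in $\tilde t_x$, association also gives $\mathrm{Cov}(h_x,\theta_x\mid G,U)\le\mathrm{Cov}(\tilde t_x,\theta_x\mid G,U)$. Using the conditional independence of $D$ and $t$, and then (6),
$$
\frac\Lambda2\le\int Dh\theta\le A+\int Dh\hat\theta\le A+\|h\|_2\|\hat\theta\|_2 .
$$
Hence $\|\hat\theta\|_2^2\ge\Lambda^2/(128A\tau)$.

Replacing $c$ by $c+\sigma\hat\theta$ lowers the loss by at least $\sigma\|\hat\theta\|_2^2/2\ge\Lambda/(64\beta)$. Replace $G$ by $(G,U)$, minimize again, and repeat. The losses decrease geometrically, so the process ends and their sum is at most $256A\beta^2$. The information added at this scale is at most $512MA\beta^3/\tau$.

**Step 4: Pass to the next scale.** Once $\Lambda\le4A$, put $c_j=c$, $h_{j+1}=[h-c]_\sigma$ and $e_j=h-c-h_{j+1}$. The induction hypothesis holds for $h_{j+1}$, and $\|e_j\|_1\le4A$.

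Since $|e_{j,x}|\le2\tau$, each of $h$, $h_{j+1}$ and $e_j$ has squared 2-norm at most $8A\tau$. This gives the bound on $\|c_j\|_2$. Summing the information costs over scales $0,\dots,j$ gives the bound on $I(t;c_j)$. Finally,
$$
\tilde t-\sum_jc_j=(\tilde t-h_0)+\sum_je_j+h_J,
$$
and $|h_{J,x}|\le\tau_J\le A$. ∎

### 6.3 Proof of Theorem 6.1

**Step 1: Dualize the choice of weights.** Draw $n$ points $x_i$ from $\pi$, with responses $Y_i\in\{\pm1\}$. Let $Z=\frac1n\sum_iY_i\mathbf 1_{\{x_i\}}$, and put
$$
V=\inf_{(w_t)}\sup_F\ \mathbb E\max_{t\in\mathcal K}\big(\langle t,F\rangle-\langle w_t,Z\rangle\big).
$$
Each $F$, together with a rule selecting $t$ from the sample, gives a point
$$
\Big(\big(\mathbb E[Z\mathbf 1\{t=t'\}]\big)_{t'\in\mathcal K},\ \mathbb E\langle t,F\rangle\Big).
$$
These points have a compact convex hull. The objective is affine in this point and in the weights, so the minimax theorem [19] exchanges the infimum and supremum.

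Since the weights are unconstrained, the first component must vanish at the optimum. We obtain a joint law of $F$, a sample from $F$, and $t$, with $\mathbb E[Z\mid t]=0$ and $V=\mathbb E\langle t,F\rangle$.

**Step 2: Bound the dual.** Generate the vectors $c_j$ of Lemma 6.3 from $t$, conditionally independently of $F$ and the sample. Then $\mathbb E\langle c_j,Z\rangle=0$.

For fixed $F$ and a fixed vector $c$ with $|c_x|\le\tau$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
$$
\mathbb E\exp\left(\frac n\tau\Big(\sum_x\pi_xc_xF_x-\langle c,Z\rangle\Big)-\frac n{\tau^2}\sum_x\pi_xc_x^2\right)\le1 .
$$
By Donsker–Varadhan and data processing,
$$
\int c_jF\le\frac{\tau_j}nI(t;c_j)+\frac{\|c_j\|_2^2}{\tau_j}\le\frac{1024MA\beta^3}n+72A .
$$
Choose $\beta=2(n/m)^{1/3}$. Then
$$
V\le(4J+5)A+\sum_j\int c_jF=O(JA),
\qquad J=O\!\left(\frac{\log(2n)}{\log(2n/m)}\right).
$$

**Step 3: Make the error two-sided.** Replace $w_t$ by $(w_t-w_{-t})/2$. The new error at $(t,F,Z)$ is the average of the old errors at $(t,F,Z)$ and $(-t,-F,-Z)$, so the bound is preserved. The error is now odd in $t$, and its maximum equals its maximum absolute value.

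Undoing the rescaling gives an additive evaluator. Letting $a$ decrease to $2\mathcal E_\infty(m)$ finishes the proof. ∎

## 7 Query Complexity

**Corollary 7.1 (The value of one level).** Let $m\ge4$, $n\ge m\log m$ and $0\le r+1\le m^{0.99}$. With absolute implied constants,
$$
\sup_{\mathcal X,\mathcal P}\ \frac{\mathcal E_r(n)}{\mathcal E_{r+1}(m)}
=\Theta\!\left(\frac{\log n}{\log(n/m)}\right).
$$
In particular, fix a sufficiently large constant $K$ and let $m$ be large. Then $m^{1+\Theta(1/K)}$ queries at level $r$ are necessary and sufficient to come within a factor $K$ of $m$ queries at level $r+1$ on all families.

*Proof.* The upper bound is Theorem 6.1. For the lower bound, note that $\log n/\log(n/m)=1+\log m/\log(n/m)$. If this quantity exceeds a large constant, apply Theorem 4.1 for $r=-1$ and Theorem 5.1 for $r\ge0$. Otherwise use the family of point masses. The last claim follows by taking $n=\lceil m^{1+c}\rceil$ and using monotonicity in $n$. ∎

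**Corollary 7.2 (Rounds needed for near-optimality).** Let $m\ge4$, $n\ge m\log m$, $r\ge0$ and $K\ge1$. If $\mathcal E_r(n)\le K\,\mathcal E_\infty(m)$ for every family, then
$$
r+1\ge m\,(m/n)^{2C(K+1)} .
$$

*Proof.* We may assume $r\le m-2$. Theorem 5.1 gives $1/2-\alpha\le K\alpha$, so $\alpha\ge1/(2K+2)$. Substitute the definition of $\alpha$. ∎

## 8 Extensions

Let $\tilde{\mathcal E}_r$ denote the minimax error when a query returns $f(x)$ exactly. This is the function-value model of information-based complexity.

**Proposition 8.1 (Noiseless queries).** Theorem 5.1 holds for $\tilde{\mathcal E}$. Moreover, for every family and all $n\ge m\ge1$,
$$
\tilde{\mathcal E}_1(n+m)\le3C'\,\frac{\log(2n)}{\log(2n/m)}\,\tilde{\mathcal E}_\infty(m).
$$
Thus the hierarchy also has optimal order for noiseless queries when $2\le r+1\le m^{0.99}$.

*Proof.* Exact values can simulate Bernoulli losses, and the hard models of Theorem 5.1 are deterministic. This proves the first claim.

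Take a noiseless $m$-query evaluator with error $a$, and run it on a uniformly random trigger model. Some seed and transcript have conditional expected error at most $a$. Let $H$ be the set queried in that execution. The values outside $H$ remain fair bits, so symmetry gives
$$
\mathbb E\max_P\Big|\sum_{x\notin H}\xi_xP(x)\Big|\le2a
$$
for independent fair signs $\xi_x$.

For any $f$, let $\ell_x\sim\mathrm{Bernoulli}(f(x))$ independently. Comparing with an independent copy and applying the contraction principle [20, Theorem 4.4], which says that multipliers in $[-1,1]$ do not increase the expected norm of a random signed sum, gives
$$
\mathbb E\max_P\Big|\sum_{x\notin H}P(x)(\ell_x-f(x))\Big|\le2a .
$$

Run the evaluator on the table that is zero on $H$ and equals $\ell_x$ elsewhere, generating each entry with one noisy query when it is first needed. This estimates the risks of the restricted measures $P|_{\mathcal X\setminus H}$ with error at most $3a$. Apply Theorem 6.1 to those measures, and query all of $H$ in the same batch. ∎

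## 9 Discussion

### 9.1 Regime Map

For $r+1\le m^{0.99}$, compare $m$ queries at level $r+1$ with $n$ queries at level $r$.

| Budget of the weaker evaluator | Largest error ratio |
|---|---|
| $m\le n<m\log m$ | Between $\Omega(\log m/\log\log m)$ and $O(\log m)$ |
| $n=m(\log m)^c$, fixed $c\ge1$ | $\Theta(\log m/\log\log m)$ |
| $n=m^{1+c}$, fixed $0<c\le1$, large $m$ | $\Theta(1/c)$ |
| $n\ge m^2$ | $\Theta(1)$ |

### 9.2 Implications

No fixed number of rounds gives a constant-factor optimal evaluation procedure for all families at a comparable budget. Removing a single round can turn an accurate report into one barely better than guessing. Lost rounds can be replaced by extra queries, up to a sufficiently large constant factor in error, and Corollary 7.1 gives the price.

### 9.3 Limitations

1. **Constructed families.** The separating families depend on $r$, $m$ and $n$. We do not claim that ordinary deployment families resemble them.
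2. **Unrestricted models.** Theorem 6.1 compares worst-case errors over all models. It does not bound the value of adaptivity on a restricted model class.
3. **Existential upper bound.** Section 6 does not give an efficient way to compute its evaluation distribution.

### 9.4 Open Questions

1. Is the gap between consecutive levels $\Theta(\log m)$ at equal budgets for every fixed $r$?
2. Is the dependence on $\log(m/(r+1))$ in Theorem 5.1 optimal when $r=m^{1-o(1)}$?
3. Which natural families can be evaluated nearly optimally in a bounded number of rounds?

## 10 Conclusion

Estimating deployment risks is a linear problem, yet it has a strict round hierarchy. For budgets $n\ge m\log m$ and up to $m^{0.99}$ rounds, one additional round can reduce the worst-case error by a factor of order $\log n/\log(n/m)$. No amount of adaptivity can reduce it by a larger order.
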